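# THE RESPONSES OF A LINEAR LEARNER DETERMINE THE SCHEDULE OF REINFORCEMENT

Claude

*Autonomous unpublished manuscript*

TABLE OF CONTENTS

1. Introduction
2. Primitive and Defined Notions
3. Recursive Expressions for Monomials
4. The Resonant Case
5. The General Theorem
6. Matching Laws for Patterns
7. Applications to the Individual Subject

## 1. Introduction.

In a non-contingent learning experiment the subject makes one of $r$ responses on each trial and is then shown one of $r$ reinforcing events. The sequence of these events is drawn up without regard to what the subject does. According to the linear model ([2], [4]), each event moves the response probabilities a fraction $\theta$ of the way toward the response reinforced. Estes and Suppes proved that, whatever the sequence, the frequency of each response comes to match the frequency of its reinforcement [4, Theorem 7.1]. For independent reinforcements they also computed the probabilities of doublets, triplets and quadruplets of responses [4, Theorem 8.14].

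These two results suggest a question. Under an arbitrary schedule, can the frequencies of *patterns* of reinforcement be read from the responses? Or can two different schedules produce exactly the same asymptotic behavior?

We shall prove that, for every $r$ and every $\theta$, the law of the responses determines the schedule (Theorem 5.1). No Markov, mixing or stationarity assumption is made. We then ask when the probability of a pattern of reinforcements is an absolutely convergent linear combination of joint response probabilities of bounded order. We call such a formula a matching law. The answer (Theorems 6.2 and 6.3) has two parts.

(a) Every pattern has a matching law if, and only if, there are no positive integers $a,b$ with
$$(1-\theta)^{a+b}=a/b\qquad\text{and}\qquad b\theta<1 .$$

(b) Every pattern has a matching law which looks only a bounded distance into the future if, and only if,
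$$\theta>1-4^{-1/5}=.2421\ldots$$

The difficulty is that the subject responds only once on each trial. The response law therefore gives the expected products of response probabilities on *distinct* trials, and gives no squares or higher powers directly. If an experiment is repeated from a known initial state, the missing moments can be eliminated by working back to the first trial. At asymptote there is no first trial, and for $\theta\le 1-4^{-1/5}$ this elimination diverges. We replace it by a succession of eliminations, some toward the past and some toward the future. At the exceptional values in (a) neither direction converges, and a separate argument is required.

The closest results in learning theory concern single responses. Besides [4], they include the mean learning curves of Estes [3] for variable schedules, and the characterization of linear models through probability matching by Norman and Yellott [8]. In information theory, the pattern frequencies of an arbitrary input have been recovered for memoryless channels [9] and for channels whose noise has memory [10]. Those methods invert a finite matrix relating input blocks to output blocks. No such matrix is available when each output depends on the whole past of the input. Linear filters with discrete input have been treated when the filter is observed exactly or with additive noise ([5], [6]), and a Cox process is known to determine the law of its intensity [7]. In those problems the observations carry the higher powers which are missing here. We know of no earlier result which answers our question.

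The auxiliary parameter $v$ of Section 2 was suggested by an analogy with the spectral parameter of Baxter's $Q$-operator for the Heisenberg chain, in the oscillator form of [1]. No result of that theory is used. Our proofs rely only on standard measure theory and the ergodic theorems.

## 2. Primitive and Defined Notions.

We fix $r\ge2$ and $\theta\in(0,1)$, and we write $\lambda=1-\theta$. As in [4, Theorem 7.1], every trial is reinforced. We code the reinforcing events by affinely independent points $\epsilon_1,\dots,\epsilon_r$ of $\mathbb R^{r-1}$. Every function on these points is then the restriction of an affine function, a fact which we use repeatedly. For $r=2$ we take the points to be $\pm1$.

Since our concern is with asymptotic behavior, we let the trials run through all the integers. Experiments with a first trial are treated in Section 7. Let $\Omega$ be the compact space of two-sided sequences $e=(e_n)$ of code points, and let $S$ be the shift, $(Se)_n=e_{n+1}$. The learning axioms state that the probability $p_{j,n}$ of response $j$ on trial $n$, given $e$, satisfies
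$$p_{j,n+1}=\lambda p_{j,n}+\theta\,\mathbf 1[e_n=\epsilon_j].$$
The only bounded solution is given by $\sum_jp_{j,n+1}=1$ and $\sum_jp_{j,n+1}\epsilon_j=\theta y_n$, where
$$y_n=\sum_{i\ge0}\lambda^ie_{n-i}=\lambda y_{n-1}+e_n .$$

**Definition 2.1.** *A schedule is a probability measure $\mu$ on $\Omega$. Its response law $\Phi\mu$ is the law of the sequence obtained by drawing $e$ from $\mu$, and then drawing the responses independently with the probabilities $p_{j,n}$.*

Unless otherwise indicated, a *measure* is a finite signed measure on $\Omega$. We write $\sigma(G)$ for $\int G\,d\sigma$.

**Definition 2.2.** *For an integer $v$, let*
$$z_n^v=y_n-ve_n=(1-v)y_n+v\lambda y_{n-1}.$$
*A $v$-monomial of order $d\ge0$ is a product of one coordinate from each of $z^v_{n_1},\dots,z^v_{n_d}$, where the trials $n_i$ are distinct. The radius $R(M)$ of such a monomial $M$ is $\max|n_i|$, with $R(1)=0$.*

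The $0$-monomials are the observable ones. Put $\hat y_n=\epsilon_j/\theta$ when response $j$ occurs on trial $n+1$, and let $\hat M$ result from the $0$-monomial $M$ by writing $\hat y$ for $y$. Then
$$E(\hat M\mid e)=M(e).$$
Every function of finitely many responses is a linear combination of the $\hat M$. Thus $\Phi\mu=\Phi\mu'$ exactly when $\mu-\mu'$ annihilates all $0$-monomials.

Our plan is to pass from $v=0$ to further values of $v$. The following lemma explains why this suffices.

**Lemma 2.3.** *A function of the reinforcing events on $d$ trials is a linear combination of $v$-monomials on those trials, where $v$ ranges over any prescribed set of $d+1$ integers.*

*Proof:* The function is a linear combination of products $\prod_i\xi_i(e_{n_i})$, with the $\xi_i$ coordinates and the $n_i$ distinct. Up to sign, such a product is the leading coefficient of $\prod_i\xi_i(y_{n_i}-ve_{n_i})$, which is a polynomial in $v$ of degree at most $d$. Apply Lagrange interpolation. Q.E.D.

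**Definition 2.4.** *A pair $(a,b)$ of positive integers is a resonance of $\theta$, of order $a+b$, if $\lambda^{a+b}=a/b$ and $b\theta<1$. We call $\theta$ resonant if it has a resonance.*

Necessarily $a<b$. Let
$$\varphi(j)=|j|\lambda^j\qquad(j\text{ an integer}).$$
The function $\varphi$ is strictly decreasing for $j\le0$. For $j\ge1$ we have $\varphi(j)>\varphi(j-1)$ exactly when $j\theta<1$. Hence $(a,b)$ is a resonance if, and only if,
$$\varphi(-a)=\varphi(b)>\varphi(j)\qquad\text{for }-a<j<b .$$

Since $b<1/\theta$, the resonant values accumulate only at zero. Those with $b\le4$ are as follows.

| $(a,b)$ | (1,2) | (1,3) | (1,4) | (2,3) | (2,4) | (3,4) |
|---|---|---|---|---|---|---|
| $\theta$ | .206 | .240 | .242 | .078 | .109 | .040 |

All others are below $1/5$, so the largest is $\theta^*=1-4^{-1/5}$. Moreover $(\log b)/(b+1)$ is greatest, among positive integers, at $b=4$. Therefore $\varphi(b)<\varphi(-1)$ for all $b\ge0$ exactly when $\theta>\theta^*$.

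**Lemma 2.5.** *If $\theta$ is resonant, then $\lambda^2$ is irrational.*

*Proof:* If $\lambda^2$ had denominator $t\ge2$ in lowest terms, then $t^{a+b}$ would divide $b^2$. But $t^{a+b}\ge2^{b+1}>b^2$. Q.E.D.

## 3. Recursive Expressions for Monomials.

We first show how a polynomial in $y_n$ may be moved by one trial. The essential feature is the factor $k-h$ in (ii) and (iv), which prevents the degree from rising above $k$.

**Lemma 3.1.** *Let $a,b,k$ be positive integers, let $f$ be a homogeneous polynomial of degree $h$, and let $\xi$ be a linear form. Put $\rho_h=(1-h/a)\lambda^h$. Then*

(i) $\quad f(y_n)=\rho_hf(y_{n-1})+[h-1]$,

(ii) $\quad \xi(z_n^{1-a+k})f(y_n)=\dfrac{k-h}{a}\lambda^{h+1}\xi(y_{n-1})f(y_{n-1})+[h]$,

(iii) $\quad f(y_{n-1})=(1-h/b)\lambda^{-h}f(y_n)+[h-1]'$,

(iv) $\quad f(y_{n-1})\xi(z_n^{b-k})=\dfrac{k-h}{b}\lambda^{-h}\xi(y_n)f(y_n)+[h]'$.

*Here $[j]$ denotes a linear combination of terms $g(y_{n-1})$ and $g(y_{n-1})\eta(z_n^{1-a})$, and $[j]'$ a linear combination of terms $g(y_n)$ and $\eta(z_n^b)g(y_n)$, with $\deg g\le j$ and $\eta$ linear. The coefficients do not depend on $n$, and $[-1]=[-1]'=0$.*

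*Proof:* Write $x=\lambda y_{n-1}$, $e=e_n$ and $z=z_n^{1-a}$. Then
$$y_n=x+e,\qquad z=x+ae,\qquad z_n^{1-a+k}=x+(a-k)e .$$
Expand the left sides of (i) and (ii) in powers of $e$. Replace each monomial of degree two or more in $e$ by an affine function of $e$, which lowers the total degree. After the substitution $e=(z-x)/a$, these terms belong to the stated remainders. The terms that are left are, respectively,
$$f(x)+e\cdot\nabla f(x)\qquad\text{and}\qquad \xi(x)f(x)+\xi(x)\,e\cdot\nabla f(x)+(a-k)\xi(e)f(x).$$
Make the same substitution in these. The parts containing $z$ belong to the remainders. By Euler's identity $x\cdot\nabla f=hf$, the other parts are $(1-h/a)f(x)$ and $\frac{k-h}a\xi(x)f(x)$.

For (iii) and (iv), use $x=y_n-e$ and $z_n^b=y_n-be$. The calculation is the same, with $y_n,-e,b$ in place of $x,e,a$. Q.E.D.

**Definition 3.2.** *Let $v'>v$. A mixed term of type $(v',v)$ is a product $Uf(y_n)W$, where $U$ is a $v'$-monomial on trials $\le n$, $W$ is a $v$-monomial on trials $>n$, and $f$ is a product of at most $v'-v$ coordinates. Its order is the sum of $\deg f$ and the orders of $U$ and $W$. Its radius is the largest of $|n|$, $R(U)$ and $R(W)$.*

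All $v$-monomials and all $v'$-monomials are mixed terms of type $(v',v)$. We say that a class of terms *expands in $v$-monomials* if, for each $d$ and each $\kappa>1$ sufficiently near $1$, there is a constant $C$ with the following property. Every term $G$ of the class, of order at most $d$ and radius $R$, can be written
$$G=\sum_Mc_MM,\qquad\sum_M|c_M|\kappa^{R(M)}\le C\kappa^R,$$
where the $M$ are $v$-monomials of order at most $d$. These series converge uniformly on $\Omega$, and one such expansion may be substituted into another.

**Lemma 3.3.** *Let $v'>v$.*

(i) *If $v\le0$ and $\varphi(j)<\varphi(v-1)$ for $v\le j<v'$, then the mixed terms of type $(v',v)$ expand in $v$-monomials. The expansion of a term uses no trial later than those occurring in the term.*

(ii) *If $v'\ge1$ and $\varphi(j)<\varphi(v')$ for $v\le j<v'$, then they expand in $v'$-monomials.*

*Proof:* For (i), put $a=1-v$ and $k=v'-v$. By hypothesis
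$$|\rho_h|=\varphi(h-a)/\varphi(-a)<1\qquad(1\le h\le k).$$
Take $\kappa>1$ with $\kappa|\rho_h|<1$ for these $h$. Let $U$ have order $i$ and $f$ have degree $h$. We argue by induction on $2i+h$, the case $i=h=0$ being trivial.

Suppose that $i\ge1$, and let $t$ be the last trial of $U$. Apply 3.1(i) repeatedly to move $f$ from $n$ back to $t$, and then apply 3.1(ii) at $t$. This expresses our term through mixed terms with smaller $2i+h$ and no greater order. They are of the same type, because the first coefficient in 3.1(ii) vanishes when $h=k$. Their radii are at most $R+1$. The sum of the absolute values of their coefficients is bounded independently of $n-t$, since $\sum_l|\rho_h|^l<\infty$ when $h\ge1$, and 3.1(i) has no remainder when $h=0$.

Suppose that $i=0$ and $h\ge1$. Apply 3.1(i) indefinitely. The term $\rho_h^lf(y_{n-l})W$ tends uniformly to zero. The remainder produced at trial $n-l$ carries the factor $\rho_h^l$, and consists of terms with smaller $h$, no greater order, and radius at most $R+l+1$. Since $\sum_l(\kappa|\rho_h|)^l<\infty$, the inductive hypothesis gives the required bound. Neither operation introduces a later trial.

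For (ii), reverse the direction and use 3.1(iii) and (iv) with $b=v'$. The multipliers now have absolute values $\varphi(b-h)/\varphi(b)<1$. Q.E.D.

We must now decide in what order to use the two directions. We define a sequence of pairs $(a,b)$, which we call the *ladder*. It begins with $(1,0)$. The successor of $(a,b)$ is $(a,b+1)$ if $\varphi(-a)>\varphi(b)$, and is $(a+1,b)$ otherwise. With $(a,b)$ we associate the $a+b$ integers $1-a\le v\le b$. Thus we begin with $v=0$ alone, and each step adds one integer.

**Lemma 3.4.** *At each pair $(a,b)$ of the ladder one of the following holds.*

(I) *$\varphi(-a)>\varphi(b)$, and the $(b+1)$-monomials expand in $(1-a)$-monomials.*

(II) *$\varphi(-a)<\varphi(b)$, and the $(-a)$-monomials expand in $b$-monomials.*

(III) *$(a,b)$ is a resonance.*

*Proof:* We claim that at every pair of the ladder
$$\varphi(j)<\max\{\varphi(-a),\varphi(b)\}\qquad\text{for }-a<j<b.$$
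This is vacuous at $(1,0)$. If the two end values differ, the smaller becomes interior at the next step and the larger remains an end value. If they are equal, the new end value $\varphi(-a-1)$ exceeds both. The claim follows by induction.

Now use 3.3(i) with type $(b+1,1-a)$ in case (I), and 3.3(ii) with type $(b,-a)$ in case (II). When the end values are equal, the claim says that $(a,b)$ is a resonance. Q.E.D.

For non-resonant $\theta$, Lemmas 2.3 and 3.4 already show that $\Phi$ is one-to-one. It remains to pass through case (III).

## 4. The Resonant Case.

Throughout this section $(a,b)$ is a resonance and $m=a+b$, so that $\lambda^m=a/b$ and $\rho_m=-1$. We abbreviate
$$z_n=z_n^{1-a},\qquad w_n=z_n^b .$$
The letter $U$ denotes a $b$-monomial, and $W$ a $(1-a)$-monomial.

**Lemma 4.1.** *Let the measure $\sigma$ annihilate all $(1-a)$-monomials, and let $W$ be on trials $>n$.*

(i) *If $U$ is on trials $\le n$ and $\deg f<m$, then $\sigma(Uf(y_n)W)=0$.*

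(ii) *If $U$ is on trials $<n$ and $\deg f\le m$, then $\sigma(Uf(y_n)W)=-\sigma(Uf(y_{n-1})W)$.*

*Proof:* Part (i) follows from 3.3(i) for the type $(b,1-a)$. Part (ii) follows from (i) and 3.1(i). Q.E.D.

The only obstacle is thus a moment of degree $m$ which changes sign on every trial and never dies out. We shall show that no measure has such a moment.

**Definition 4.2.** *A measure $\tau$ is alternating if it annihilates all $(1-a)$-monomials and $\tau(G\circ S)=-\tau(G)$ for all continuous $G$.*

The total variation $|\tau|$ of an alternating measure is invariant under $S$, so the ergodic theorems apply to it.

In the next two proofs, letters without subscripts refer to trial $0$:
$$x=\lambda y_{-1},\qquad y=x+e,\qquad z=x+ae,\qquad w=y-be.$$
A polynomial in $x,e$ of degree less than $m$ is of the form $[m-1]$ of Lemma 3.1. By 4.1(i) its integral is zero, even after multiplication by a $U$ on negative trials and a $W$ on positive trials. We call such polynomials *negligible*.

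We also record two identities for an alternating $\tau$. If $g$ is homogeneous of degree $h$, then
$$\tau(g(x))=-\lambda^h\tau(g(y)).\tag{A}$$
If $h=m-1$ and $\xi$ is linear, then $\tau(g(x)\xi(z))=\tau(\xi(w)g(y))=0$ by 4.1(i). With (A) this gives
$$\tau(\xi(e)g(x))=\tau(\xi(e)g(y))=\tfrac1b\,\tau(\xi(y)g(y)).\tag{B}$$

We begin with two responses. The method is to compute a certain combination of moments of degree $m+2$ in two ways.

**Lemma 4.3.** *If $r=2$ and $\tau$ is alternating, then $c=\tau(y_0^m)$ is zero.*

*Proof:* By the mean ergodic theorem, the averages of $(-1)^ny_n^m$ over $1\le n\le N$ and over $-N\le n\le-1$ converge in $L^2(|\tau|)$ to the same bounded function $Z$. We have $Z\circ S=-Z$. Hence $\omega=Z\tau$ is a shift-invariant signed measure, of total mass $c$. Put $\Gamma_d=\omega(y_0y_d)$. Since $e_0^2=1$,
$$(1+\lambda^2)\Gamma_0-2\lambda\Gamma_1=c.\tag{1}$$

We introduce commuting operators on sequences $(t_d)$:
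$$(P_v^\pm t)_d=(1-v)t_d+v\lambda t_{d\pm1},\qquad \ell_v=P_v^+P_v^- .$$
Then $\omega(z_0^vz_d^v)=(\ell_v\Gamma)_d$. Define also
$$\alpha_d=\tau(y_0^{m+1}z_d),\quad g_d=\tau(w_0y_0^mz_d)\quad(d\ge1),\qquad \beta_d=\tau(w_{-d}y_0^{m+1})\quad(d\ge0).$$
Let $d\ge1$. Moving the $m$th power by means of 4.1(ii), and averaging over its position, we find
$$\tau(y_{-1}^mz_0z_d)=-(\ell_{1-a}\Gamma)_d,\qquad\tau(w_{-d}w_0y_0^m)=(\ell_b\Gamma)_d .$$
The same lemma gives
$$(-1)^n\tau(w_0y_n^mz_d)=g_d\qquad(0\le n<d).\tag{2}$$
Shifting the case $n=d-1$, we get $\tau(w_{-d}y_{-1}^mz_0)=-g_d$.

Now consider the relations
$$(m+1)zx^m\equiv ay^{m+1}+(b+1)x^{m+1},\qquad (m+1)wy^m\equiv(a+1)y^{m+1}+bx^{m+1}.$$
In each, the difference of the two sides is a homogeneous polynomial of degree $m+1$ in $x,e$ which is divisible by $e^2$. It is negligible because $e^2=1$. Multiply each relation by $z_d$, and separately by $w_{-d}$, and integrate. Using
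$$\tau(x^{m+1}z_d)=-\lambda^{m+1}\alpha_{d+1},\qquad \tau(w_{-d}x^{m+1})=-\lambda^{m+1}\beta_{d-1}$$
and $\lambda^m=a/b$, we obtain for $d\ge1$
$$\begin{aligned}P^+_{b+1}\alpha&=(m+1)\ell_{1-a}\Gamma, &\qquad P^+_{-a}\alpha&=(m+1)g,\\ P^-_{b+1}\beta&=(m+1)g, &\qquad P^-_{-a}\beta&=(m+1)\ell_b\Gamma .\end{aligned}\tag{3}$$
Elimination of $\alpha$ and $\beta$ gives
$$P^+_{b+1}g=P^+_{-a}\ell_{1-a}\Gamma\quad(d\ge1),\qquad P^-_{-a}g=P^-_{b+1}\ell_b\Gamma\quad(d\ge2).\tag{4}$$
Elimination of $g$ then gives $(\ell_b\ell_{b+1}-\ell_{-a}\ell_{1-a})\Gamma=0$ for $d\ge2$.

This last operator factors. Let $(Dt)_d=(1+\lambda^2)t_d-\lambda(t_{d-1}+t_{d+1})$, so that
$$\ell_v=1-v(1-\lambda^2)+v(v-1)D.$$
With $T=(b-a)D-(1-\lambda^2)$ we have $\ell_b-\ell_{1-a}=(m-1)T$ and $\ell_{b+1}-\ell_{-a}=(m+1)T$. It follows that
$$TL\Gamma=0\quad(d\ge2),\tag{5}$$
where
$$L=(m+1)\ell_b+(m-1)\ell_{-a}=(m+1)\ell_{1-a}+(m-1)\ell_{b+1}.$$

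We next remove the factor $T$. Since $1\le b-a<1/\theta$, the number $(1-\lambda^2)/(b-a)$ lies strictly between $(1-\lambda)^2$ and $(1+\lambda)^2$. The characteristic roots $\zeta,\bar\zeta$ of $T$ are therefore non-real and of modulus one. Write
$$\langle t\rangle=\lim_{N\to\infty}\frac1N\sum_{d=1}^N\zeta^{-d}t_d .$$
By (5),
$$(L\Gamma)_d=2\operatorname{Re}\big(\langle L\Gamma\rangle\zeta^d\big)\qquad(d\ge1).$$

By the mean ergodic theorem $\langle\Gamma\rangle$ exists, and $\frac1N\sum_{d=1}^N\zeta^{-d}z_d$ converges in $L^2(|\tau|)$ to a bounded function $Y$ with $Y\circ S=\zeta Y$. Put $\chi=\omega(y_0Y)$ and $q_v=1-v+v\lambda\zeta$. Then $\omega(y_{-1}Y)=\zeta\chi$, and so $\omega(z_0^vY)=q_v\chi$. In particular,
$$\langle\ell_{1-a}\Gamma\rangle=\omega(z_0Y)=q_{1-a}\chi .$$
By (2), $\langle g\rangle=(-1)^n\tau(w_0y_n^mY)$ for every $n\ge0$. Averaging over $n$ gives
$$\langle g\rangle=\omega(w_0Y)=q_b\chi .$$
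The first equation of (4) now yields $(q_{-a}q_{1-a}-q_bq_{b+1})\chi=0$. But
$$q_{-a}q_{1-a}-q_bq_{b+1}=m(1-\lambda\zeta)\big[2-(b-a+1)(1-\lambda\zeta)\big],$$
which is not zero because $\zeta$ is not real. Thus $\chi=0$. Since $\langle\ell_{1-a}\Gamma\rangle=|q_{1-a}|^2\langle\Gamma\rangle$ and $q_{1-a}\neq0$, we have $\langle\Gamma\rangle=0$. Hence $\langle L\Gamma\rangle=0$, and
$$L\Gamma=0\quad(d\ge1).\tag{6}$$

We can now solve (3). Put
$$\tilde\alpha=\alpha+(m-1)P^-_{b+1}\Gamma,\qquad \tilde\beta=\beta+(m-1)P^+_{-a}\Gamma.$$
By (3) and (6), for $d\ge1$,
$$P^+_{b+1}\tilde\alpha=0,\qquad P^-_{-a}\tilde\beta=0,\qquad P^+_{-a}\tilde\alpha=P^-_{b+1}\tilde\beta .$$
The first two equations say that $(\tilde\alpha_d)_{d\ge1}$ and $(\tilde\beta_d)_{d\ge0}$ are geometric, with respective ratios
$$\frac b{(b+1)\lambda}>\frac{a\lambda}{a+1}>0 .$$
The third then says that $\tilde\alpha_d/(b+1)=\tilde\beta_d/a$ for $d\ge1$. Hence both sequences vanish, and
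$$\alpha_1=-(m-1)\big[(b+1)\lambda\Gamma_0-b\Gamma_1\big],\qquad \beta_0=-(m-1)\big[(a+1)\Gamma_0-a\lambda\Gamma_1\big].$$
Let
$$A=a+2-a\lambda^2,\qquad B=b-(b+2)\lambda^2,\qquad H=b(a+1)-a(b+1)\lambda^2.$$
Direct multiplication gives $(b+1)\lambda^2A+(a+1)B=(1+\lambda^2)H$ and $bA+aB=2H$. Therefore, by (1),
$$A\lambda\alpha_1+B\beta_0=-(m-1)Hc.\tag{7}$$

We evaluate the left side of (7) a second time, using trial $0$ alone. Let $s=\tau(y^{m+2})$ and $K=(m+1)(m+2)/6$. Expand $y^{m+2}=(x+e)^{m+2}$ and $x^{m+2}=(y-e)^{m+2}$. The terms beyond $e^3$ are negligible, and (A) and (B) give
$$\begin{aligned}(b+a\lambda^2)s&=b(m+2)\tau(ex^{m+1})-K(2a-b)c,\\ (b+a\lambda^2)s&=b(m+2)\tau(ey^{m+1})-K(2b-a)c.\end{aligned}$$
Since $\tau(zx^{m+1})=-\lambda(a/b)\alpha_1$ and $\tau(wy^{m+1})=\beta_0$, these equations become
$$-(m+2)\lambda\alpha_1=Bs+K(2a-b)c,\qquad (m+2)\beta_0=As-K(2b-a)c .$$
Eliminating $s$, we have
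$$A\lambda\alpha_1+B\beta_0=-\frac{m+1}6\big[(2a-b)A+(2b-a)B\big]c.\tag{8}$$

From (7) and (8),
$$\Big\{6(m-1)H-(m+1)\big[(2a-b)A+(2b-a)B\big]\Big\}\,c=0 .$$
The expression in braces is a polynomial of degree at most one in $\lambda^2$, with integer coefficients. It is not the zero polynomial, for its value at $\lambda^2=1$ is $12m(b-a)$. By Lemma 2.5 it does not vanish at our $\lambda$. Hence $c=0$. Q.E.D.

When three or more events actually occur, moments of degree $m+1$ are enough.

**Lemma 4.4.** *For every $r$, if $\tau$ is alternating, then $\tau(f(y_0))=0$ whenever $\deg f\le m$.*

*Proof:* We first reduce to the case of fixed limiting frequencies. By the ergodic theorem, the forward and backward averages of the $e_n$ converge $|\tau|$-almost everywhere to the same invariant function $\Pi$. The averages of the $z_n$ converge to $(\theta^{-1}+a-1)\Pi$.

For any $W$ and any linear form $\xi$, we have $\tau(W\xi(z_n))=0$ for all large $n$. Hence $\xi(\Pi)\tau$ is alternating. By repetition, so is $g(\Pi)\tau$ for every polynomial $g$. Disintegrate $|\tau|$ according to the value of $\Pi$, and multiply the conditional measures by $d\tau/d|\tau|$. Since polynomials determine measures on a compact set, and there are only countably many $W$, almost all the resulting measures are alternating. We may therefore assume that $\Pi$ is a constant $\sum\pi_i\epsilon_i$, where $(\pi_i)$ is a probability vector.

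By the invariance of $|\tau|$, events with $\pi_i=0$ almost never occur, and we discard them. Both the hypothesis and the conclusion are unaffected by an affine change of coding. If one event remains, then $\tau=0$. If two remain, Lemma 4.3 applies. So let $r\ge3$, let all $\pi_i>0$, and choose the coding so that $\Pi=0$.

Write $\Lambda(g)=\tau(g(y))$. Let $f$ be homogeneous of degree $m$, and let $\xi$ be linear. By 4.1(ii) and alternation, $\tau(f(y_{-1})\xi(z_d))$ and $\tau(\xi(w_{-d})f(y_0))$ do not depend on $d\ge0$. Averaging over $d$ shows that both are zero. The case $d=0$, together with (A), gives
$$\tau(\xi(e)f(x))=\frac\lambda b\Lambda(\xi f),\qquad\tau(\xi(e)f(y))=\frac1b\Lambda(\xi f).\tag{1}$$

For linear forms $\xi,\eta$, let $\xi*\eta$ be the linear part of the affine function which agrees with $\xi\eta$ on the code points. Up to negligible terms,
$$\xi(e)\eta(y)^m\equiv\xi(e)\eta(x)^m+m\,(\xi*\eta)(e)\,\eta(x)^{m-1}.$$
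By (1) and (B), therefore,
$$\theta\,\Lambda(\xi\eta^m)=m\,\Lambda\big((\xi*\eta)\eta^{m-1}\big).\tag{2}$$
Similarly,
$$\eta(y)^{m+1}\equiv\eta(x)^{m+1}+(m+1)\eta(e)\eta(x)^m+\tbinom{m+1}2(\eta*\eta)(e)\,\eta(x)^{m-1}.$$
Integrating, and using (A), (B), (1) and (2), we obtain
$$\Big[b-(b+1)\lambda-\tfrac{m+1}2(1-\lambda)\Big]\Lambda(\eta^{m+1})=0 .$$
The bracket is an affine function of $\lambda$ with rational coefficients, equal to $-1$ at $\lambda=1$. Since $\lambda$ is irrational, the bracket is not zero. By polarization, $\Lambda$ vanishes on all homogeneous polynomials of degree $m+1$. Equation (2) becomes
$$\Lambda\big((\xi*\eta)\eta^{m-1}\big)=0\qquad\text{for all }\xi,\eta.\tag{3}$$

Identify a linear form $\xi$ with its values $\xi_i=\xi(\epsilon_i)$, which are subject only to $\sum\pi_i\xi_i=0$. If $\xi*\eta=0$, then $\xi_i\eta_i$ does not depend on $i$. Hence the linear map $\xi\mapsto\xi*\eta$ is invertible provided that no $\eta_i$ is zero and $\sum\pi_i/\eta_i\ne0$.

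Because $r\ge3$, there is a form with $\eta_1=0$ and all other $\eta_i\neq0$. All nearby forms with $\eta_1\ne0$ satisfy the proviso. For this open set of forms, (3) gives $\Lambda(\eta^m)=0$. The polynomial $\eta\mapsto\Lambda(\eta^m)$ thus vanishes identically. Polarization and 4.1(i) complete the proof. Q.E.D.

## 5. The General Theorem.

We can now answer the question with which we began.

**Theorem 5.1.** *For every $r\ge2$ and every $\theta\in(0,1)$, distinct schedules have distinct response laws.*

*Proof:* Let the measure $\sigma$ annihilate all $0$-monomials. We must show that $\sigma=0$. We prove by induction along the ladder that, at the pair $(a,b)$, the measure $\sigma$ annihilates all $v$-monomials with $1-a\le v\le b$. In cases (I) and (II) of Lemma 3.4, the inductive step consists in integrating a uniformly convergent series.

In case (III) we use the notation of Section 4. Fix a $b$-monomial $U$ on trials $\le n_0$, and a polynomial $f$ of degree at most $m$. By 4.1(ii), the number
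$$\gamma=(-1)^n\sigma(Uf(y_n))\tag{1}$$
is the same for all $n\ge n_0$. The measures
$$\tau_N(G)=\frac1N\sum_{n=1}^N(-1)^n\sigma\big(U\cdot(G\circ S^n)\big)$$
are bounded in total variation. Let $\tau$ be a weak-star limit point. Then $\tau(G\circ S)=-\tau(G)$ and $\tau(f(y_0))=\gamma$. For each $(1-a)$-monomial $W$, Lemma 4.1(i) gives $\sigma(U\cdot(W\circ S^n))=0$ for all large $n$, so $\tau(W)=0$. Thus $\tau$ is alternating, and $\gamma=0$ by Lemma 4.4.

Finitely many applications of 3.1(iii) and (iv), with $k=m$, express any $(-a)$-monomial as a linear combination of such terms $Uf(y_n)$, with $U$ on trials $\le n$ and $\deg f\le m$. Hence $\sigma$ annihilates all $(-a)$-monomials. This completes the induction.

The ladder supplies arbitrarily many values of $v$. By Lemma 2.3, $\sigma$ vanishes on every cylinder set, and so $\sigma=0$. Q.E.D.

The theorems of Hahn–Banach and Riesz give an equivalent statement.

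**Corollary 5.2.** *For every continuous $G$ on $\Omega$ and every $\delta>0$, there is a function $\Psi$ of finitely many responses such that $|E(\Psi\mid e)-G(e)|<\delta$ for all $e$.*

## 6. Matching Laws for Patterns.

The matching theorem of Estes and Suppes rests on the exact identity $e_n=y_n-\lambda y_{n-1}$. We now determine when identities of this kind exist for longer patterns.

**Definition 6.1.** *A matching law for a function $G$ on $\Omega$ is an identity $G=\sum c_MM$, where the $M$ are $0$-monomials of bounded order and $\sum|c_M|<\infty$. It is retrospective if the trials which occur in it are bounded above.*

Given such a law, the statistic $\sum c_M\hat M$ has expectation $\mu(G)$ under every schedule $\mu$.

For example, let $r=2$. Iterating $y_n^2=1+2\lambda y_ny_{n-1}-\lambda^2y_{n-1}^2$ gives a matching law for $y_0^2$, and hence one for $e_0e_1$. Code the responses as $\pm1$, and let $C_d$ be the expected product of two responses $d$ trials apart. For every stationary schedule the law reads
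$$\mu(e_0e_1)=\frac{1+\lambda^4}{1+\lambda^2}\,\frac{C_1}{\theta^2}-\lambda\,\frac{C_2}{\theta^2}-\frac\lambda{1+\lambda^2}.$$

**Theorem 6.2.** *Let $G$ depend on the reinforcing events of $d$ trials. If $\theta$ has no resonance of order at most $d$, then $G$ has a matching law of order at most $d$, with $\sum|c_M|\kappa^{R(M)}<\infty$ for some $\kappa>1$. If $\theta>\theta^*$, the law may be chosen to contain no trial later than the last trial of $G$.*

*Proof:* The first $d$ pairs of the ladder have $a+b\le d$, so they fall under (I) or (II). Substituting the corresponding expansions into one another, we see that the $v$-monomials expand in $0$-monomials for $d+1$ values of $v$. Now apply Lemma 2.3. If $\theta>\theta^*$, the ladder consists of the pairs $(1,b)$, and only 3.3(i) is used. Q.E.D.

Both restrictions on $\theta$ are necessary, even if responses of arbitrarily high fixed order are allowed. Let $G_m$ be the indicator of a run of the first reinforcing event on trials $1,\dots,m$.

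**Theorem 6.3.** (i) *If $\theta$ has a resonance of order $m$, then $G_m$ has no matching law.*

(ii) *If $\theta\le\theta^*$, then for some $m\le5$ the function $G_m$ has no retrospective matching law.*

*Proof:* By restricting a supposed law to sequences of the first two events, and recoding, we may assume that $r=2$. For a finite set $I$ of trials write $y_I=\prod_{n\in I}y_n$ and $e_I=\prod_{n\in I}e_n$. The law has the form $G_m=\sum c_Iy_I$.

The $e_J$ are orthonormal for the fair coin measure $\nu$. The coefficient of $e_J$ in $y_I$ is zero if $|J|>|I|$. If $|J|=|I|$, it is the permanent
$$K(I,J)=\operatorname{per}\big(\lambda^{i-j}\mathbf 1[j\le i]\big)_{i\in I,\,j\in J}.$$
Note that $\sum_JK(I,J)\le\theta^{-|I|}$ and $K(I,J)=K(-J,-I)$.

We first show that the law has order at most $m$. Suppose that its highest order is $k>m$. Then $\sum_{|I|=k}c_IK(I,J)=0$ whenever $|J|=k$. By the symmetry of $K$, the measure
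$$\sigma=\Big(\sum_{|J|=k}c_{-J}\,e_J\Big)\nu$$
annihilates all $0$-monomials of order at most $k$.

Repeat the induction of Theorem 5.1 for terms of order at most $k$ only. This is permissible in 3.1, 3.3 and 4.1, none of which raises the order. At a resonance Lemma 4.4 is not needed. Indeed, $\sigma(Uf(y_n))$ converges as $n\to\infty$, because $\nu$ is mixing and $\sigma$ has a bounded density. Equation (1) of that proof then forces $\gamma=0$. We conclude that $c_{-J}=\sigma(e_J)=0$ for all $|J|=k$, contrary to the choice of $k$.

Comparison of the coefficients of order $m$ now gives
$$\sum_{|I|=m}c_IK(I,J)=2^{-m}\,\mathbf 1\big[J=\{1,\dots,m\}\big]\qquad(|J|=m).\tag{1}$$
We shall construct a null vector of $K$ which contradicts (1).

In case (i), take $a$ from the resonance. In case (ii), take $a=1$, and let $m$ be the least positive integer with $(m-1)\lambda^m\ge1$, so that $3\le m\le5$. In both cases the numbers $\rho_h=(1-h/a)\lambda^h$ satisfy
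$$\rho_a=0,\qquad|\rho_h|<1\le|\rho_m|\quad(1\le h<m),$$
and $1\le a<m$. In case (i), moreover, $|\rho_m|=1$.

For integers $n_1,\dots,n_m$, let $h(n)$ be the number of indices $i$ with $n_i\ge n$. Put
$$F(n_1,\dots,n_m)=\rho_m^{\,t}\prod_{n>t}\rho_{h(n)},$$
where $t$ is any integer not exceeding $\min n_i$. The choice of $t$ is immaterial. The function $F$ is symmetric, and $|F|\le|\rho_m|^{\max n_i}$. It vanishes when the $n_i$ are distinct, since $h(n)$ then takes the value $a$.

Let $\nabla_iF=F-\lambda F(\dots,n_i-1,\dots)$, and put $u=\nabla_1\cdots\nabla_mF$. Lowering one argument from $n$ to $n-1$ lowers $h(n)$ by one and changes no other value of $h$. Since
$$\rho_h-2\lambda\rho_{h-1}+\lambda^2\rho_{h-2}=0,$$
we have $\nabla_i\nabla_jF=0$ whenever $n_i=n_j$ with $i\ne j$. Thus $u$ vanishes unless its arguments are distinct, and we may regard it as a function of $m$-element sets. Moreover,
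$$u(\{1,\dots,m\})=\prod_{h=1}^m(\rho_h-\lambda\rho_{h-1})=\prod_{h=1}^m(-\lambda^h/a)\ne0.\tag{2}$$
Since $F$ is bounded when its arguments are bounded above, each $\nabla_i$ may be inverted by a geometric series. This gives
$$\sum_JK(I,J)u(J)=F(I)=0\qquad(|I|=m).\tag{3}$$

Multiply (1) by $u(J)$ and sum over $J$. The double series converges absolutely. In case (i) this is because $u$ is bounded. In case (ii) it is because the law is retrospective, so that only sets $J$ lying below a fixed trial contribute. By (3) the left side is zero, and by (2) the right side is not. Q.E.D.

## 7. Applications to the Individual Subject.

We return to an experiment which begins on trial $1$, with arbitrary initial probabilities and an arbitrary fixed sequence $e_1,e_2,\dots$ of reinforcing events. A *pattern* is a finite word occupying consecutive trials. We extend $e$ to a two-sided sequence in any way. The true response probabilities on trial $n$ then differ from those of Section 2 by at most $\lambda^{n-1}$.

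**Theorem 7.1.** *For every $\theta\in(0,1)$, the following holds with probability one. All response patterns have limiting relative frequencies if, and only if, all reinforcement patterns do. In that case the reinforcement frequencies are those of the unique schedule whose response law is the stationary law given by the response frequencies.*

*Proof:* Let $\mu_N$ be the average of the point masses at $Se,\dots,S^Ne$. Fix a response pattern of length $d$. The indicators of its occurrence at positions in one residue class modulo $d$ are independent. By the strong law of large numbers, its relative frequency up to trial $N$ differs from its probability under $\Phi\mu_N$ by a quantity which tends to zero almost surely. We take this to hold for all patterns at once.

The map $\Phi$ is weakly continuous. Hence, if $\mu_N$ converges to $\mu$, the response frequencies converge to those of $\Phi\mu$. Conversely, suppose that the response frequencies converge. The limit points of $(\mu_N)$ are stationary, and all have the same response law. By Theorem 5.1 there is only one limit point, so $\mu_N$ converges. Q.E.D.

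Away from resonance, the frequencies can be recovered at the usual statistical rate.

**Theorem 7.2.** *Let $G$ be the indicator of a reinforcement pattern on trials $0,\dots,d-1$, and let $\theta$ have no resonance of order at most $d$. Then there are functions $\Psi_N$ of the first $N$ responses such that*
$$E\Big(\Psi_N-\frac1N\sum_{n=1}^NG(S^ne)\Big)^2\le\frac CN,$$
*where $C$ depends neither on the reinforcement sequence nor on the initial probabilities.*

*Proof:* Take the matching law of Theorem 6.2, and let $\hat M_n$ be $\hat M$ with every trial advanced by $n$. Put
$$\Psi_N=\sum_Mc_M\,\frac1N\sum_{R(M)<n<N-R(M)}\hat M_n .$$
The $\hat M_n$ are uniformly bounded. For fixed $M$, each of them shares a response with at most $d^2$ of the others. The inner average therefore has standard deviation $O(N^{-1/2})$, uniformly in $M$. Its expectation differs from $\frac1N\sum_{n=1}^NM(S^ne)$ by $O((R(M)+1)/N)$, on account of the omitted terms and the initial probabilities. Since $\sum|c_M|(R(M)+1)<\infty$, Minkowski's inequality gives the result. Q.E.D.

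Two of our standing assumptions cannot simply be dropped. First, if unrecorded non-reinforced trials are admitted, any mixture of such trials with infinitely many reinforcements of one response leads to the same asymptotic behavior.

Second, $\theta$ must be known. For $r=2$ and $\theta\ge\frac12$ we have $|\lambda y_{n-1}|\le1$. There is consequently a stationary schedule under which $e_n$ has conditional mean $-\lambda y_{n-1}$ given the earlier events. Every non-constant $0$-monomial then has mean zero, so the responses are independent tosses of a fair coin. Yet the formula of Section 6 gives $\mu(e_0e_1)=-\lambda/(1+\lambda^2)$, which varies with $\theta$.

Subject to these assumptions, the experimental meaning of our results is that a long record of one subject's responses fixes every sequential frequency of the schedule. In particular, the asymptotic predictions for independent reinforcement, of which [4, Section 8] computes the first few, characterize that case. A linear learner under non-contingent reinforcement satisfies all of them only if every pattern of reinforcement occurs with the frequency that independence prescribes.
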